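# Fast Rates for Exactly Truthful Online Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exp-concave losses, a weighted average of $N$ expert forecasts can have regret $O(\log N)$ at every horizon $T$. Experts who compete for weight may misreport, and the known guarantees for exactly truthful algorithms grow like $\sqrt T$. Freeman et al. (2020) asked whether truthful algorithms can benefit from exp-concavity. We answer this question for every degree of foresight. If experts care about their weights in the next $H$ rounds, we give a strictly truthful algorithm with regret $O(\sqrt{H\log(NT)}\,\log N)$. For the quadratic loss we prove a lower bound of $\Omega(\sqrt{H\log N})$, so the minimax regret is $\sqrt H$ up to logarithmic factors. For myopic experts it is $\Theta(\log N)$. The algorithm evaluates exponential weights at random complex scores, which removes the reward for gambling on recent outcomes. We also show that if experts have immutable beliefs and commit to their reports in advance, regret $O(\log^3(NT))$ is attainable with unlimited foresight. Dropping either condition restores the $\sqrt T$ lower bound.

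## 1 Introduction

A forecast aggregator typically predicts with a weighted average of its experts. The weights also allocate influence, reputation, or payment, so an expert may report whatever maximizes its future weight. A truthful algorithm makes honest reporting optimal. Its regret against the reports is then also its regret against the experts' beliefs.

Truthfulness and fast learning appear to conflict. For the quadratic loss, exponential weights with a constant learning rate has regret $O(\log N)$. Its weights are nonlinear in the losses, so a trailing expert gains by taking risks and a leading expert gains by copying its rivals. Existing truthful algorithms avoid this by using linearized updates or lotteries. Their regret bounds are $O(\sqrt{T\log N})$ for myopic experts (Freeman et al., 2020) and $O(\sqrt{TN}\log T)$ for non-myopic experts (Komiyama et al., 2025). Freeman et al. left open whether a truthful algorithm can do better for bounded exp-concave proper losses.

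The answer depends on how far ahead the experts look. Suppose each expert values its weights in the next $H$ rounds. Ignoring the latest $H$ rounds already gives regret $O(H\log N)$. This elementary observation settles the myopic case, but it is far from optimal for large $H$. For the quadratic loss and $T\ge\max\{H,\log_2N\}$, we show that the minimax regret $\mathcal R_H$ satisfies

$$
\sqrt{H\log N}+\log N\ \lesssim\ \mathcal R_H\ \lesssim\ \min\Big\{H,\sqrt{H\log(NT)}\Big\}\log N. \tag{1}
$$

Truthfulness is exact throughout, and the weights always sum to one. We make no claim about the cost of computing them.

**Contributions.**

1. We construct a strictly truthful algorithm with regret $\widetilde O(\sqrt H)$ for every bounded, strictly proper, exp-concave loss. Experts may believe that their rivals' reports carry information about the outcome.
2. We prove that the factor $\sqrt H$ is necessary, even with two experts who regard their rivals' reports as uninformative. In particular, curvature cannot improve on $\sqrt T$ for fully non-myopic experts.
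3. We identify when unlimited foresight is compatible with fast rates. For the quadratic loss, commitment and immutable beliefs together allow polylogarithmic regret. Neither condition suffices alone.

## 2 Related Work

**Online learning with strategic experts.** Roughgarden and Schrijvers (2017) study experts who maximize unnormalized weights. Freeman et al. (2020) introduce the normalized model used here. Its bandit version is studied by Mortazavi et al. (2024) and Zimmert and Marinov (2024). For non-myopic experts, Frongillo et al. (2021) obtain $O(\sqrt{T\log N})$ regret with approximate truthfulness, and Komiyama et al. (2025) give the first exactly truthful no-regret algorithm. These bounds do not use the curvature of the loss. Our upper bound replaces $\sqrt T$ by $\sqrt H$ and depends polylogarithmically on $N$.

**Forecasting competitions.** Kilgour and Gerchak (2004) balance a proper score by subtracting the average score of the rivals. Witkowski et al. (2023) combine this rule with independent lotteries, so that winning probabilities are affine in each event's score. We use the balanced rule to make incentives strict, and we also aim for affine dependence on each score. Our lotteries take complex values and do not smooth the function being evaluated. The device is an application of Cauchy's formula and is analogous to Wick ordering (Janson, 1997).

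**Fast rates and delayed feedback.** For an $\alpha$-exp-concave loss, exponential weights with rate $\eta\le\alpha$ has regret at most $(\log N)/\eta$ (Kivinen and Warmuth, 1999; Cesa-Bianchi and Lugosi, 2006). Interleaving copies of an algorithm handles delay at a cost linear in the delay (Weinberger and Ordentlich, 2002). Our algorithm uses recent losses immediately. Its analysis compares the current score with an average of past scores, using the convexity inequality behind the multipliers of Zames and Falb (1968).

## 3 Setup and Target

There are $N\ge2$ experts and $T\ge1$ rounds. An algorithm is a sequence of measurable maps $M_0,\dots,M_T$, where $M_t$ sends the reports and outcomes of rounds $1,\dots,t$ to the simplex $\Delta_N$. In round $t$, the weights are $\pi_t=M_{t-1}$. Expert $i$ reports $r_{it}\in[0,1]$, the learner predicts $\langle\pi_t,r_t\rangle$, and the outcome $y_t\in\{0,1\}$ is revealed.

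Write $\ell_{it}=\ell(r_{it},y_t)$, $\ell_t=(\ell_{it})_i$, and $L_t=\sum_{s\le t}\ell_s$, with $\ell_t=0$ for $t\le0$. The regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell(\langle\pi_t,r_t\rangle,y_t)-\min_iL_{T,i}.
$$

The same weights determine the prediction and the experts' rewards. Without this link, the learner could pay by a proper score and predict separately.

### 3.1 Beliefs and foresight

A *belief* of expert $i$ about rounds $s,\dots,t$ is a product law $D=\bigotimes_{u=s}^tD_u$, where $D_u$ is a joint law of $y_u$ and the rivals' reports $r_{-i,u}$. Let $p_u=D_u(y_u=1)$. The belief is *immutable* if the rivals' reports are deterministic under $D$.

**Definition 3.1 (Truthfulness from a round).** The map $M_t$ is *truthful from round $s$* if the following holds for every expert $i$, every history of reports and outcomes before round $s$, and every belief $D$. The report vector $(p_s,\dots,p_t)$ maximizes $\mathbb E_DM_{t,i}$. Truthfulness is *strict* if the maximizer is unique.

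**Definition 3.2 (Foresight and commitment).** For $1\le H\le T$, an algorithm is *$H$-truthful* if $M_t$ is truthful from round $s$ whenever $1\le s\le t\le T$ and $t-s<H$. It is *truthful under commitment* if every $M_t$ is truthful from round $1$. Each notion has a weaker version that is required only for immutable beliefs.

Under $H$-truthfulness, honesty in round $s$ maximizes every nonnegative combination of the expert's weights in rounds $s+1,\dots,s+H$. The case $H=1$ with immutable beliefs is the model of Freeman et al. (2020). The case $H=T$ is that of Komiyama et al. (2025).

Commitment describes experts who fix all their reports before seeing any outcome. The learner still receives those reports one round at a time. With immutable beliefs, it requires each $M_t$ to be a truthful competition in the sense of Frongillo et al. (2021).

Let $\mathcal R_H$ be the infimum, over $H$-truthful algorithms, of the worst-case regret.

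## 4 Exponential Weights with Complex Probes

### 4.1 Probes

Let $\iota=\sqrt{-1}$. A random vector $\xi\in\mathbb C^N$ with $\|\xi\|_\infty\le6$ is a *probe* for $v\in[0,1]^N$ if

$$
\mathbb E\,g(\xi)=g(0)+\sum_jv_j\,\partial_jg(0) \tag{2}
$$

for every $g$ holomorphic on a neighborhood of $\{\|z\|_\infty\le6\}$. A probe has mean $v$, and all higher-order terms of $g$ average to zero.

For $a\in[0,1]$, let $\zeta(a)=2e^{\iota\theta}$, where $\theta$ has density $(1+a\cos\theta)/(2\pi)$ on $[0,2\pi)$. Write $\zeta=\zeta(1)$. The *shared probe* for $v$ is $\zeta v$. For $j\ne1$, the *$j$-split probe* is chosen uniformly from

$$
3\zeta(v_j)e_j,\qquad 3\zeta(v_1)e_1,\qquad 3\zeta\sum_{k\notin\{1,j\}}v_ke_k .
$$

**Proposition 4.1.** *Both constructions are probes for $v$. For $i\in\{1,j\}$, the law of the $j$-split probe has the form $\nu(v_{-i})+v_i\tau_i$. Here $\tau_i$ is a fixed signed measure of total variation less than one, and $\int g\,d\tau_i=\partial_ig(0)$ for every $g$ as in (2).*

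Appendix B.1 contains the proof.

For $z\in\mathbb C^N$, set $Z(z)=\sum_je^{z_j}$, $Z^+(z)=\sum_j|e^{z_j}|$, and $\sigma_j(z)=e^{z_j}/Z(z)$. The softmax $\sigma$ has poles, so we truncate it:

$$
f(z)=\chi(z)\frac{(\operatorname{Re}\sigma(z))_+}{\|(\operatorname{Re}\sigma(z))_+\|_1}+(1-\chi(z))\frac{\mathbf 1}{N},
\qquad
\chi=\min\Big\{1,\Big(\frac{4|Z|}{Z^+}-1\Big)_+\Big\}.
$$

The first term is zero when $\chi=0$. The map $f$ takes values in $\Delta_N$ and is unchanged by adding a complex multiple of $\mathbf 1$ to $z$. It is Lipschitz from $\ell_\infty$ to $\ell_1$ with an absolute constant, because $\|\sigma\|_1\le4$ wherever $\chi>0$.

### 4.2 Scores that revert to their recent average

For an $\alpha$-exp-concave loss and a sufficiently small absolute constant $c>0$, set

$$
\eta=c\min\Big\{\alpha,\frac1{\sqrt{H\log(NT)}}\Big\},\qquad
\lambda=\frac1{100H},\qquad
h_a=\frac1{2H}+\frac{\mathbf 1\{a=H\}}2\quad(1\le a\le H).
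$$

The numbers $h_a$ sum to one. Define real score vectors by $x_t=0$ for $t\le0$ and

$$
x_t=x_{t-1}-\eta\ell_t-\lambda\sum_{a=1}^Hh_a(x_{t-1}-x_{t-1-a}). \tag{3}
$$

By linearity, $x_t=-\eta\sum_{a\ge0}k_a\ell_{t-a}$ for deterministic coefficients $k_a$. Lemma B.2 shows that $k_a\in[0,1]$.

We will replace the latest $H$ loss vectors by probes. When a round leaves this window, its probe is replaced by the actual loss vector. The cost of this replacement is proportional to the variance of that vector under the *current* weights. Exp-concavity pays only for its variance under the weights used when the round was played. The last term in (3) earns a relative entropy between these two weight vectors, which pays for the difference.

### 4.3 Exact incentives and exact normalization

For $j\ne1$, let $\xi^j_s$ be independent $j$-split probes for $\ell_s$. Define

$$
Q_{t,j}=\mathbb E\,f_j\Big(-\eta\sum_{a\ge H}k_a\ell_{t-a}-\eta\sum_{a=0}^{\min(H,t)-1}k_a\xi^j_{t-a}\Big),
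\qquad Q_{t,1}=1-\sum_{j\ne1}Q_{t,j}. \tag{4}
$$

Expert 1 has its own component in every split probe. This allows it to receive the remainder without distorting its incentives. Finally, define the balanced linear rule and the weights by

$$
J_{t,i}=\frac1N+\frac1{2NH}\sum_{s=t-H+1}^t\Big(\frac1N\sum_j\ell_{js}-\ell_{is}\Big),
\qquad
M_t=\Big(1-\frac1T\Big)Q_t+\frac1TJ_t. \tag{5}
$$

The vector $J_t$ lies in $\Delta_N$, and its entries are at least $1/(2N)$. The coefficient of each recent loss $\ell_{is}$ in $J_{t,i}$ is at most $-1/(4NH)$.

## 5 Theoretical Guarantees

Throughout, $C$ and $c$ denote positive absolute constants.

**Assumption 5.1.** The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is strictly proper. For some $\alpha\in(0,1]$, the function $r\mapsto e^{-\alpha\ell(r,y)}$ is concave for both outcomes.

The quadratic loss $(r-y)^2$ satisfies this assumption with $\alpha=1/2$.

### 5.1 Fast rates under limited foresight

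**Theorem 5.2.** *Under Assumption 5.1, (5) defines a strictly $H$-truthful algorithm. For every sequence of reports and outcomes,*

$$
\mathrm{Reg}_T\le C\Big(\frac1\alpha+\sqrt{H\log(NT)}\Big)\log N .
$$

Appendices B.2 and B.3 prove the theorem. For bounded $H$, delay gives a bound with no dependence on $T$.

**Proposition 5.3.** *Under Assumption 5.1, there is a strictly $H$-truthful algorithm with $\mathrm{Reg}_T\le(H+1)(\log N)/\alpha+2$.*

### 5.2 The cost of foresight

**Theorem 5.4.** *Consider the quadratic loss.*

*(a) If $T\ge\max\{H,\log_2N\}$, every algorithm that is $H$-truthful for immutable beliefs has worst-case regret at least $c(\sqrt{H\log N}+\log N)$.*

*(b) Every algorithm that is truthful under commitment for all beliefs has worst-case regret at least $c\min\{T,\sqrt{T\log N}\}$.*

Part (a) and the two upper bounds give (1). In the hard instance, one expert occasionally knows the outcome and otherwise reports $1/2$. Truthfulness forces the algorithm to value a report of $1/2$ exactly like an equal mixture of correct and suitably chosen incorrect reports. The occasional knowledge is therefore hidden in noise of order $\sqrt H$. Appendix B.4 contains the proof.

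### 5.3 Committed experts

Theorem 5.4 leaves one case with unlimited foresight. In that case the regret is exponentially smaller.

**Theorem 5.5.** *For the quadratic loss, there is an algorithm that is strictly truthful under commitment for immutable beliefs and satisfies $\mathrm{Reg}_T\le C\log^3(NT)$ for every sequence of reports and outcomes.*

Appendix C gives the construction and the proof. The regret guarantee does not require any expert's belief to be correct.

## 6 Conclusion

Exactly truthful algorithms can benefit from exp-concavity, to an extent determined by the experts' foresight. For the quadratic loss, the minimax regret is $\Theta(\log N)$ for myopic experts and $\widetilde\Theta(\sqrt H)$ for foresight $H$. It is polylogarithmic for committed experts with immutable beliefs. The logarithmic factors in (1) remain open. In particular, we do not know whether regret $\sqrt H\,\mathrm{polylog}(N,H)$ is attainable uniformly in $T$.

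## Appendix A. Notation and Algorithm

| Symbol | Meaning |
|---|---|
| $\langle a,b\rangle$ | $\sum_ja_jb_j$, without conjugation |
| $\operatorname{Var}_w(a)$ | $\sum_jw_j\lvert a_j-\langle w,a\rangle\rvert^2$, for $w\in\Delta_N$ and $a\in\mathbb C^N$ |
| $w_t,\ \Psi_t$ | $\sigma(x_t)$ and $\log Z(x_t)$ |
| $\zeta_s$ | Independent copies of $\zeta$ |
| $n_t,\ z_t$ | $-\eta\sum_{a=0}^{H-1}k_a(\zeta_{t-a}-1)\ell_{t-a}$ and $x_t+n_t$ |
| $W_t$ | $\mathbb Ef(z_t)$ |
| $q$ | $(NT)^{-20}$ |

After round $t$, the algorithm evaluates the expectations in (4), forms $M_t$ by (5), and uses these weights in round $t+1$. The vector $W_t$ is the analogue of $Q_t$ with shared probes. It is used only in the analysis. Split probes give exact incentives, while shared probes give noise that scales with the experts' disagreement.

## Appendix B. Proofs

### B.1 Probes, softmax estimates, and the score recursion

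*Proof of Proposition 4.1.* Integration gives $\mathbb E\zeta(a)=a$ and $\mathbb E\zeta(a)^m=0$ for $m\ge2$. Expanding $g$ in a power series along each complex line used by the probes proves (2). The part of the split law that involves $v_i$ is $v_i\tau_i$, where $\tau_i$ is the image of $\cos\theta\,d\theta/(6\pi)$ under $\theta\mapsto6e^{\iota\theta}e_i$. Its total variation is $2/(3\pi)$. The same expansion gives $\int g\,d\tau_i=\partial_ig(0)$. ∎

Call $z\in\mathbb C^N$ *regular with center* $x\in\mathbb R^N$ if $\|z-x\|_\infty\le1/100$.

**Lemma B.1.** *Let $z$ be regular with center $x$. Put $w=\sigma(x)$ and $\epsilon_j=|\sigma_j(z)/w_j-1|$. Then:*

1. *$|Z(z)|\ge0.9Z^+(z)$, $\ \epsilon_j\le1/40$, and $\sum_jw_j\epsilon_j^2\le3\operatorname{Var}_w(z-x)$.*
2. *$f(z)=\operatorname{Re}\sigma(z)$, and $\operatorname{Re}(\sigma_j(z)\sigma_k(z))\ge0$ for all $j,k$.*
3. *$|D^2\log Z(z)[a,a]|\le2\operatorname{Var}_w(a)$ for all $a\in\mathbb C^N$.*

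*Proof.* We have $\operatorname{Re}Z(z)\ge\cos(1/100)Z^+(z)$. With $n=z-x$,

$$
\epsilon_j=\frac{|\sum_kw_k(e^{n_j}-e^{n_k})|}{|\sum_kw_ke^{n_k}|}\le1.03\sum_kw_k|n_j-n_k|.
$$

This bound and Cauchy–Schwarz prove part 1, which implies part 2. Part 3 follows from the identity $D^2\log Z[a,a]=\frac12\sum_{j,k}\sigma_j\sigma_k(a_j-a_k)^2$. ∎

**Lemma B.2.** *Let $c_b=\lambda\sum_{a\ge b}h_a$ for $1\le b\le H$. Then $\sum_bc_b\le1/100$ and*

$$
x_t+\sum_{b=1}^Hc_bx_{t-b}=-\eta L_t. \tag{6}
$$

*Moreover, $k_0=1$, $k_a\in[0,1]$, $|k_a-k_{a-1}|\le\lambda$ for $a\ge1$, and $\|x_t-x_{t-1}\|_\infty\le2\eta$.*

*Proof.* We have $\sum_bc_b\le\lambda H$, and summing (3) over time gives (6). Setting $k_a=0$ for $a<0$, we obtain $k_a=1-\sum_bc_bk_{a-b}$ for $a\ge0$. Hence $k_a\in[0,1]$ by induction. For $a\ge1$, (3) gives $k_a-k_{a-1}=-\lambda\sum_bh_b(k_{a-1}-k_{a-1-b})$, which has modulus at most $\lambda$. The last claim follows by induction from $\eta+\lambda H\cdot2\eta\le2\eta$. ∎

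We use one concentration bound repeatedly. Consider at most $H$ independent random vectors $\xi_a$ with $\|\xi_a\|_\infty\le6$. Hoeffding's inequality for the real and imaginary part of each coordinate gives

$$
\mathbb P\Big(\Big\|\eta\sum_ak_a(\xi_a-\mathbb E\xi_a)\Big\|_\infty>\frac1{200}\Big)\le4Ne^{-1/(C\eta^2H)}\le q, \tag{7}
$$

provided the constant in $\eta$ is small enough. We also take it small enough that $9\eta\le1/200$.

### B.2 Validity and truthfulness in Theorem 5.2

**The weights are probabilities.** In (4), replace the split probes by shared probes one round at a time. At each step, let $z'$ be the argument of $f_j$ with that round's term removed. Its mean is real. By (7), with probability at least $1-q$, every point within $7\eta$ of $z'$ is regular with center $\mathbb Ez'$.

On this event, $f_j$ is the real part of a holomorphic function on that neighborhood. By (2), the two probes then give the same conditional expectation. Since $0\le f_j\le1$, it follows that $|Q_{t,j}-W_{t,j}|\le Hq$ for $j\ne1$. Hence $|Q_{t,1}-W_{t,1}|\le NHq$.

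The entries of $M_t$ sum to one. They are nonnegative because $J_{t,i}/T\ge1/(2NT)\ge NHq$. We also obtain

$$
\|M_t-W_t\|_1\le2NHq+2/T\le3/T. \tag{8}
$$

**Honest reporting is uniquely optimal.** Fix $s\le t$ with $t-s<H$, a history before round $s$, an expert $i$, and a belief $D$. For $s\le u\le t$, put $m_u=\mathbb E_D\ell(r_{iu},y_u)$.

Consider $Q_{t,j}$ with $j\neq1$ and $i\in\{1,j\}$. Because $D$ is a product law, the probes remain independent after averaging over $D$. The probe of round $u$ then has law $\mathbb E_D\nu(\ell_{-i,u})+m_u\tau_i$. Thus $\mathbb E_DQ_{t,j}$ depends on the expert's reports only through a multi-affine function of $(m_u)$. For every $m_u\in[0,1]$, this measure is a probability law supported on $\{\|\xi\|_\infty\le6\}$, and its mean is real.

The partial derivative with respect to $m_u$ is

$$
\mathbb E\int f_j(z'-\eta k_{t-u}\xi)\,\tau_i(d\xi),
$$

where $z'$ omits round $u$. The inner integral always has modulus at most one. By (7) and Proposition 4.1, with probability at least $1-q$ the point $z'$ is regular and the integral equals $-\eta k_{t-u}\operatorname{Re}\partial_i\sigma_j(z')$.

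Now $\partial_j\sigma_j=\sum_{k\ne j}\sigma_j\sigma_k$ and $\partial_1\sigma_j=-\sigma_1\sigma_j$. By Lemma B.1(2), the derivative is at most $q$ when $i=j$, and at least $-q$ when $i=1$. Using the definition of $Q_{t,1}$, we conclude that for every expert $i$,

$$
\frac{\partial}{\partial m_u}\mathbb E_DM_{t,i}\le Nq-\frac1{4NHT}<0 .
$$

By strict propriety, each $m_u$ is uniquely minimized by $r_{iu}=p_u$. ∎

### B.3 Regret bounds

*Proof of the regret bound in Theorem 5.2.* Let $\varphi=\log\max\{|Z|,Z^+/2\}$ and $\Phi_t=\mathbb E\varphi(z_t)$. Fix $t$, write $w=w_{t-1}$ and $z=z_{t-1}$, and define

$$
v_t=\operatorname{Var}_w(\ell_t),\qquad
\bar v_t=\sum_ah_a\operatorname{Var}_w(\ell_{t-a}),\qquad
K_t=\sum_ah_a\operatorname{KL}(w\,\|\,w_{t-1-a}).
$$

**Step 1: expansion of the potential.** By (3), $z_t-z=\delta_1+\delta_2+\delta_3$, where

$$
\delta_1=-\eta\zeta_t\ell_t,\qquad
\delta_2=-\lambda\sum_ah_a(x_{t-1}-x_{t-1-a}),\qquad
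\delta_3=\eta\sum_{a=1}^Hb_a(\zeta_{t-a}-1)\ell_{t-a}.
$$

Here $b_a=k_{a-1}-k_a$ for $a<H$, and $b_H=k_{H-1}$. Lemma B.2 gives $|b_a|\le2h_a$ and $\|z_t-z\|_\infty\le9\eta$.

Let $\mathcal G=\{\|n_{t-1}\|_\infty\le1/200\}$, so that $\mathbb P(\mathcal G^c)\le q$. On $\mathcal G$, the segment from $z$ to $z_t$ is regular with center $x_{t-1}$. Taylor's theorem and Lemma B.1(3) give

$$
\varphi(z_t)-\varphi(z)\le\sum_{m=1}^3\operatorname{Re}\langle\sigma(z),\delta_m\rangle+3\sum_{m=1}^3\operatorname{Var}_w(\delta_m). \tag{9}
$$

Off $\mathcal G$, the left side is at most $\log2+9\eta$. We bound the expectations of the terms in (9) on $\mathcal G$.

**Step 2: the new round.** The variable $\zeta_t$ is independent of $z$ and has mean one. Hence

$$
\mathbb E[\operatorname{Re}\langle\sigma(z),\delta_1\rangle;\mathcal G]\le-\eta\langle W_{t-1},\ell_t\rangle+q,
\qquad \operatorname{Var}_w(\delta_1)=4\eta^2v_t .
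$$

**Step 3: the reversion term.** Let $u_a=\log(w/w_{t-1-a})$, coordinatewise. Then

$$
x_{t-1}-x_{t-1-a}=u_a+(\Psi_{t-1}-\Psi_{t-1-a})\mathbf 1,\qquad \|u_a\|_\infty\le4\eta H.
$$

Put $\psi(u)=u+e^{-u}-1$. We have $\psi(u)\ge\min\{u^2,|u|\}/3$ and $\langle w,\psi(u_a)\rangle=\langle w,u_a\rangle=\operatorname{KL}(w\|w_{t-1-a})$.

For $0\le\epsilon\le1/40$, the inequality $\epsilon|u|\le3\epsilon^2+\psi(u)/4$ holds. For $|u|\le1$ it follows from $\epsilon|u|\le3\epsilon^2+u^2/12$, and for $|u|>1$ it follows from $\epsilon\le1/12$. Lemma B.1(1) therefore gives, on $\mathcal G$,

$$
\operatorname{Re}\langle\sigma(z),u_a\rangle\ge\tfrac34\operatorname{KL}(w\|w_{t-1-a})-9\operatorname{Var}_w(n_{t-1}).
$$

Since $\mathbb E|\zeta-1|^2=3$ and $h_a\ge1/(2H)$, independence gives $\mathbb E\operatorname{Var}_w(n_{t-1})\le6\eta^2H\bar v_t$. The quantities $\lambda K_t$ and $\lambda|\Psi_{t-1}-\Psi_{t-1-a}|$ are at most one. Consequently,

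$$
\mathbb E[\operatorname{Re}\langle\sigma(z),\delta_2\rangle;\mathcal G]
\le-\lambda\sum_ah_a(\Psi_{t-1}-\Psi_{t-1-a})-\tfrac34\lambda K_t+\eta^2\bar v_t+Cq .
$$

For the second-order term, convexity gives

$$
\operatorname{Var}_w(\delta_2)\le\lambda^2\sum_ah_a\langle w,u_a^2\rangle\le3\lambda^2\max\{1,4\eta H\}K_t\le0.03\,\lambda K_t .
$$

**Step 4: the aging probes.** Let $z^{(a)}$ be $z$ with $\zeta_{t-a}$ replaced by $1$. On $\mathcal G$, the segment between these points is regular. Their difference is a scalar multiple of $\ell_{t-a}$, and the scalar has modulus at most $3\eta$. By Lemma B.1(3),

$$
|\langle\sigma(z)-\sigma(z^{(a)}),\ell_{t-a}\rangle|\le6\eta\operatorname{Var}_w(\ell_{t-a}).
$$

Let $\tilde\sigma=\sigma\mathbf 1\{|Z|\ge Z^+/2\}$, so that $\|\tilde\sigma\|_1\le2$. By independence, $(\zeta_{t-a}-1)\langle\tilde\sigma(z^{(a)}),\ell_{t-a}\rangle$ has mean zero. Its expectation on $\mathcal G$ therefore has modulus at most $6q$. Using $|b_a(\zeta_{t-a}-1)|\le6h_a$, we obtain

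$$
\mathbb E[\operatorname{Re}\langle\sigma(z),\delta_3\rangle;\mathcal G]\le36\eta^2\bar v_t+Cq,
\qquad \operatorname{Var}_w(\delta_3)\le36\eta^2\bar v_t .
$$

**Step 5: summation.** Steps 1–4 give

$$
\Phi_t-\Phi_{t-1}+\lambda\sum_ah_a(\Psi_{t-1}-\Psi_{t-1-a})
\le-\eta\langle W_{t-1},\ell_t\rangle-\frac\lambda2K_t+C\eta^2(v_t+\bar v_t)+Cq. \tag{10}
$$

For $w,w'\in\Delta_N$, we have $w_j\le2w_j'+2(\sqrt{w_j}-\sqrt{w_j'})^2$ and $\sum_j(\sqrt{w_j}-\sqrt{w'_j})^2\le\operatorname{KL}(w\|w')$. Hence $\operatorname{Var}_w(a)\le2\operatorname{Var}_{w'}(a)+2\operatorname{KL}(w\|w')$ for $a\in[0,1]^N$. Applying this with $w'=w_{t-1-a}$ gives

$$
\sum_t\bar v_t\le2\sum_tv_t+2\sum_tK_t .
$$

Since $\eta^2H$ is below a sufficiently small absolute constant, the total coefficient of $\sum_tK_t$ in the sum of (10) is nonpositive.

The left sides of (10) sum to $\Phi_T-\log N+\sum_bc_b(\Psi_{T-b}-\log N)$. For every expert $i$, we have $\Phi_T\ge x_{T,i}-\log2$ and $\Psi_s\ge x_{s,i}$. By (6), this sum is at least $-\eta L_{T,i}-3\log N$. Therefore

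$$
\sum_t\langle W_{t-1},\ell_t\rangle-L_{T,i}\le\frac{C\log N}\eta+C\eta\sum_tv_t. \tag{11}
$$

**Step 6: curvature.** We use $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge3x/4$ on $[0,1/12]$. Together with exp-concavity, these give

$$
\ell(\langle\pi_t,r_t\rangle,y_t)\le-\frac1\alpha\log\langle\pi_t,e^{-\alpha\ell_t}\rangle\le\langle\pi_t,\ell_t\rangle-\frac\alpha4\operatorname{Var}_{\pi_t}(\ell_t).
$$

Lemma B.1 and (7) imply $W_{t-1}\ge w_{t-1}/2$ coordinatewise. By (8), $\operatorname{Var}_{\pi_t}(\ell_t)\ge v_t/2-3/T$. Combining these bounds with (8) and (11),

$$
\mathrm{Reg}_T\le\frac{C\log N}\eta+\Big(C\eta-\frac\alpha8\Big)\sum_tv_t+C .
$$

The middle term is nonpositive by the choice of $\eta$. ∎

*Proof of Proposition 5.3.* Run a separate copy of exponential weights with rate $\alpha$ on each residue class of rounds modulo $H+1$. The total regret is at most $(H+1)(\log N)/\alpha$. The weights for round $t+1$ depend only on rounds up to $t-H$. Mix them with $J_t$, giving $J_t$ the coefficient $(t+1)^{-2}$. The latest $H$ rounds then enter only through $J_t$, so the algorithm is strictly $H$-truthful. By convexity, the mixing adds at most $\sum_{t\ge0}(t+1)^{-2}<2$ to the regret. ∎

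### B.4 Lower bounds

The following identity is a consequence of the envelope representation of proper scores (Savage, 1971).

**Lemma B.3.** *Let $S(r,y)$ be bounded. Suppose that $r=p$ maximizes $pS(r,1)+(1-p)S(r,0)$ for every $p\in[0,1]$. Then*

$$
S(\tfrac12,1)+S(\tfrac12,0)-S(1,1)=\int_0^1S\Big(\frac1{1+\theta},0\Big)d\theta . \tag{12}
$$

*The same identity holds after reflecting reports and outcomes about $1/2$.*

*Proof.* The function $g(\theta)=\max_r\{S(r,1)+\theta S(r,0)\}$ is convex and Lipschitz on $[0,1]$. The maximum is attained at $r=1/(1+\theta)$, so $S(1/(1+\theta),0)$ is a subgradient. Both sides of (12) equal $g(1)-g(0)$. ∎

*Proof of Theorem 5.4.* Let $n=H$ in part (a) and $n=T$ in part (b). The first $n$ rounds are independent and have fair outcomes. In each round, an expert is either *informed* and reports $y_t$, or uninformed and reports $1/2$. Who is informed is independent of the outcome. After round $n$, everyone reports $1/2$.

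We define instances indexed by an expert $i$ and a number $\rho\in[0,1]$. For $t<n$, let $m_{t,i}(\rho)$ be the expectation of $M_{t,i}$ in that instance. We first show, in both parts, that

$$
\operatorname{kl}\big(m_{t,i}(\rho),m_{t,i}(0)\big)\le n\rho^2, \tag{13}
$$

where $\operatorname{kl}$ is binary relative entropy.

**Instance for (a).** Expert $i$ is informed with probability $\rho$, and the others are never informed. Let $P_\rho=(1-\rho)P_0+\rho P_1$ be the law of $(r_{it},y_t)$.

Define another law $P_-$ by drawing a fair outcome $y$ and an independent uniform $\theta\in[0,1]$. The report is $1/(1+\theta)$ if $y=0$ and $\theta/(1+\theta)$ if $y=1$. By Lemma B.3, every bounded proper score has the same expectation under $P_0$ as under $(P_1+P_-)/2$. It therefore has the same expectation under $P_\rho$ as under

$$
\widetilde P_\rho=\frac{1+\rho}2P_1+\frac{1-\rho}2P_- .
$$

Replace $P_\rho$ by $\widetilde P_\rho$ in rounds $1,\dots,t$, in that order. When replacing round $u$, condition on the earlier rounds and on the expert's later reports. The later outcomes are still independent Bernoulli variables whose means are those reports. Since $t-u<H$, averaging $M_{t,i}$ over them gives a proper score in $(r_{iu},y_u)$. Each replacement therefore preserves the expectation.

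Finally, $\operatorname{KL}(\widetilde P_\rho\|\widetilde P_0)\le\operatorname{kl}(\frac{1+\rho}2,\frac12)\le\rho^2$. Data processing proves (13).

**Instance for (b).** In each round, draw $U$ uniformly from $[0,1]$. Expert $i$ is informed when $U\le(1+\rho)/2$. All other experts are informed when $U\le1/2$. In the *decoupled* version of a round, expert $i$ uses an independent copy of $U$. In either version, the conditional mean of the outcome given the expert's report equals that report.

Decouple the rounds one at a time. At round $u$, condition on the expert's reports in the other rounds and average over everything else in those rounds. This gives a function $S(r;\omega)$, where $\omega=(y_u,r_{-i,u})$.

Take any $\omega_1$ with outcome $1$ and any $\omega_0$ with outcome $0$. Truthfulness for beliefs whose round-$u$ factor is supported on these two points shows that $(S(\cdot;\omega_1),S(\cdot;\omega_0))$ is a proper score. By (12), $S(1;\omega_1)-S(\frac12;\omega_1)$ does not depend on $\omega_1$. Likewise, $S(0;\omega_0)-S(\frac12;\omega_0)$ does not depend on $\omega_0$. Decoupling therefore preserves the expectation.

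A decoupled round with parameter $\rho$ has relative entropy at most $\rho^2$ from one with parameter $0$. This proves (13).

**From weights to regret.** At $\rho=0$, neither instance depends on $i$. Hence some expert $i$ satisfies $\bar m(0)\le1/N$, where $\bar m(\rho)=n^{-1}\sum_{t=0}^{n-1}m_{t,i}(\rho)$. Take $\rho=\min\{1,\sqrt{(\log N)/(7n)}\}$. Joint convexity and (13) give $\operatorname{kl}(\bar m(\rho),\bar m(0))\le(\log N)/7$. Since $\operatorname{kl}(3/4,1/N)\ge(\log N)/6$ for $N\ge2$, we obtain $\bar m(\rho)<3/4$.

In each of the first $n$ rounds, independently of the past, expert $i$ alone is informed with probability at least $\rho/2$. The learner then loses $(1-\pi_{t,i})^2/4$, and expert $i$ loses nothing. In every other round, all reports agree. Jensen's inequality gives

$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{\rho n}8\big(1-\bar m(\rho)\big)^2\ge\frac{\rho n}{128}.
$$

This proves (b), and it gives $c\min\{H,\sqrt{H\log N}\}$ in (a).

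For the remaining term in (a), let the experts list all binary sequences of length $\lfloor\log_2N\rfloor$, and draw fair outcomes. One expert loses nothing, while the learner loses at least $1/4$ per round in expectation. The larger of the two lower bounds proves (a). ∎

## Appendix C. Extension to Committed Experts

We prove Theorem 5.5 in three stages. We construct weights with small regret, show that they are nearly truthful, and then remove the incentive error. The loss is quadratic and beliefs are immutable throughout.

Let $\beta=C_1\log(NT)$. In this appendix, set $\eta=c/\beta^2$ for a sufficiently small absolute constant $c$. A quantity is *negligible* if its modulus is at most $(NT)^Ce^{-\beta/C}$, with $C$ independent of $C_1$. We choose $C_1$ last, so that each negligible quantity below is smaller than any required inverse power of $NT$.

### C.1 Preliminary weights

Define

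$$
A_t=\mathbb Ef\Big(-\eta\sum_{s\le t}\zeta_s\ell_s\Big),\qquad E_t=\sigma(-\eta L_t),
$$

$$
G_t=\sum_{s\le t}\big[\ell(\langle A_{s-1},r_s\rangle,y_s)-\ell(\langle E_{s-1},r_s\rangle,y_s)\big].
$$

With $B=50\beta/\eta$, put

$$
\gamma_t=\min\Big\{1,\big(\max_{u\le t}G_u-B\big)_+\Big\},\qquad \widetilde M_t=(1-\gamma_t)A_t+\gamma_tE_t .
$$

These weights use shared probes until they fall behind ordinary exponential weights by $B$. Since $f$ and the real softmax are Lipschitz, $\widetilde M_t$ is $(NT)^C$-Lipschitz in the reports.

**Lemma C.1.** *The weights $\widetilde M_t$ have regret at most $(\log N)/\eta+B+2$.*

*Proof.* By convexity, their loss exceeds that of exponential weights by at most

$$
\sum_t(1-\gamma_{t-1})(G_t-G_{t-1})=\int_0^1\sum_t\mathbf 1\Big\{\max_{u<t}G_u\le B+v\Big\}(G_t-G_{t-1})\,dv .
$$

For each $v$, the inner sum equals some $G_\tau$ with $G_{\tau-1}\le B+v$. It is therefore at most $B+2$. ∎

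### C.2 Approximate truthfulness

Fix $t$. From now on, $r_j\in[0,1]^t$ denotes the report vector of expert $j$. The *diameter* of a report profile is $\max_{j,k}\|r_j-r_k\|_1$.

**Lemma C.2.** *Under $\widetilde M_t$, the gain from any misreport is at most a negligible quantity. There is no gain if the truthful profile has diameter at most $3$ and the misreport is within $\ell_1$ distance $1$ of the belief.*

*Proof.* Fix expert $i$ and a belief $p\in[0,1]^t$, and draw the outcomes from $p$. For a report profile, put $d_{js}=r_{js}-p_s$ and $a_j(u)=\eta\sum_{s\le u}d_{js}^2$. Call the profile *close* if $\min_ja_j(t)\le4\beta$. The truthful profile is close.

**Step 1: the complex softmax at a close profile.** The variable $\zeta_s[\ell_{js}-\ell(p_s,y_s)]$ has mean $d_{js}^2$ and differs from its mean by at most $5|d_{js}|$. Add $\eta\sum_{s\le u}\zeta_s\ell(p_s,y_s)$ to every coordinate of the argument of $f$ in $A_u$, and call the result $z$. This shift does not change $f$. By Hoeffding's inequality, except with negligible probability,

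$$
|z_j+a_j(u)|\le10\sqrt{\eta\beta\,a_j(u)}=10\sqrt{c\,a_j(u)/\beta}\qquad\text{for all }j\text{ and }u\le t .
$$

The coordinates with $a_j(u)\le16\beta$ then form a regular vector with center $(-a_j(u))_j$. Every other coordinate satisfies $|e^{z_j}|\le e^{-8\beta}$, whereas $Z^+(z)\ge e^{-4\beta}/2$. Those other coordinates contribute negligibly. Applying Lemma B.1 to the regular coordinates gives $|Z(z)|\ge Z^+(z)/2$. It also gives, up to negligible errors,

$$
f(z)=\operatorname{Re}\sigma(z),\qquad f_j(z)\le2\sigma_j(-a(u)),\qquad\operatorname{Re}(\sigma_j(z)\sigma_k(z))\ge0 . \tag{14}
$$

For small $c$, these conclusions hold throughout the $7\eta$-neighborhood of $z$. They also hold when one round is omitted from all the sums.

**Step 2: the switch is inactive.** At a close profile, (14) and Markov's inequality show the following outside a negligible set of outcomes. For all $u\le t$ and all $j$, the weight $A_{u,j}$ exceeds $2\sigma_j(-a(u))$ by at most a negligible amount.

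Let $\hat a_s=\sum_jA_{s-1,j}r_{js}$. Telescoping $\log Z(-a(s))$ gives the standard bound

$$
\sum_{s\le t}\sum_j\sigma_j(-a(s-1))\,d_{js}^2\le\frac{\min_ja_j(t)+\log N}{1-e^{-\eta}}\le\frac{10\beta}\eta .
$$

By Jensen's inequality, $\sum_{s\le t}(\hat a_s-p_s)^2\le20\beta/\eta+1$.

For any predictable forecasts $b_s$,

$$
\sum_{s\le u}[\ell(b_s,y_s)-\ell(p_s,y_s)]=\sum_{s\le u}(b_s-p_s)^2+2\sum_{s\le u}(b_s-p_s)(p_s-y_s).
$$

By Hoeffding's lemma and Ville's inequality, with probability at least $1-2e^{-\beta}$, the last term has modulus at most $\sum_{s\le u}(b_s-p_s)^2+\beta/2$ for all $u$. Apply this to both forecasts in $G_u$. It gives $G_u\le2\sum_{s\le u}(\hat a_s-p_s)^2+\beta\le B$. Thus, at a close profile, $\gamma_t=0$ except with negligible probability.

**Step 3: comparison of reports.** Suppose first that $a_j(t)>4\beta$ for every $j\ne i$. By (14) and Step 2, truthful reporting gives expected weight within a negligible amount of one. No report can give more than one.

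Otherwise, the profile is close whatever expert $i$ reports. By Step 2, it suffices to compare the expectations of $A_{t,i}$. Change $r_{is}$ to $p_s$ one round at a time. Let $z'$ be the argument of $f$ without round $s$, which is independent of $(\zeta_s,y_s)$. By (2) and (14), up to a negligible error, this change increases the expected weight by

$$
\eta\,(r_{is}-p_s)^2\ \mathbb E\Big[\sum_{j\ne i}\operatorname{Re}\big(\sigma_i(z')\sigma_j(z')\big);\ \mathcal E\Big],
$$

where $\mathcal E$ is the concentration event of Step 1 for $z'$. By (14), this expression is nonnegative up to a negligible error. Summing over rounds proves the first claim.

**Step 4: small diameter.** Under the hypotheses of the second claim, every intermediate profile has diameter at most $4$. After subtracting the first coordinate from all coordinates, every argument of $f$ has sup norm at most $16\eta$. It is regular with center $0$ for all outcomes and probes, and so is its $7\eta$-neighborhood.

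In particular, all entries of $A_u$ and $E_u$ are at most $2/N$. Both forecast sequences in $G_u$ are then within $\ell_1$ distance $8$ of $r_1$. Hence $|G_u|\le32<B$ and $\gamma_t=0$. The comparison in Step 3 now holds without any error. ∎

### C.3 Exact truthfulness

Identify a function $g$ on $\{0,1\}^t$ with its multi-affine extension, so that $g(p)=\mathbb E_{y\sim p}g(y)$. On $[0,1]^t$, its first and second partial derivatives are bounded by $2\|g\|_\infty$ and $4\|g\|_\infty$. Call $g$ *flat at $r$* if $g(r)=0$ and $\nabla g(r)=0$. In that case, Taylor's theorem gives

$$
|g(p)|\le2T\|g\|_\infty\|p-r\|_2^2 . \tag{15}
$$

The next lemma divides an arbitrary surplus between two experts who disagree. Neither share has a first-order effect on its recipient's incentives.

**Lemma C.3.** *If $\|r-r'\|_1>3$, every $g$ can be written as $g_1+g_2$, where $g_1$ is flat at $r$, $g_2$ is flat at $r'$, and both have sup norm at most $CT^5\|g\|_\infty$.*

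*Proof.* At least three coordinates $u$ satisfy $|r_u-r'_u|\ge1/T$. For three such coordinates, put $\phi_u(y)=(y_u-r'_u)/(r_u-r'_u)$. Then $|\phi_u|\le T$, $\phi_u(r)=1$, and $\phi_u(r')=0$.

For each coordinate $s$, let $F_s$ be the product of two of these three functions, neither of which involves $y_s$. Put $g'=g-g(r)F_1$ and

$$
g_2(y)=g(r)F_1(y)+\sum_{s\le t}\partial_sg'(r)\,(y_s-r_s)F_s(y).
$$

Every term is multi-affine and has two factors that vanish at $r'$, so $g_2$ is flat at $r'$. At $r$, the function $g_2$ has the same value and gradient as $g$. Hence $g_1=g-g_2$ is flat at $r$. The norm bounds follow from the formula. ∎

*Proof of Theorem 5.5.* Take $J_t$ from (5) with $H=T$. Under $J_t$, an expert with belief $p$ who reports $r$ loses at least $\|r-p\|_2^2/(4NT)$ in expected weight. Set $\kappa=1/(2T)$ and

$$
M'=(1-2\kappa)\widetilde M_t+\kappa J_t .
$$

For each expert $i$, let $r_i^*$ be the lexicographically first maximizer of the continuous function

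$$
b\mapsto\mathbb E_{y\sim r_i}M_i'(b,r_{-i};y),\qquad b\in[0,1]^t .
$$

Put $M_i^*=M_i'(r_i^*,r_{-i};y)$. As in the revelation principle, the algorithm best-responds on the expert's behalf. The available choices do not depend on $r_i$, so honest reporting maximizes the expectation of $M_i^*$.

By Lemma C.2 and the quadratic penalty from $J_t$, the distance $\|r_i^*-r_i\|_1$ is negligible. Since $M'$ is $(NT)^C$-Lipschitz, each difference $M_i'-M_i^*$ is negligible, uniformly in $y$. The surplus

$$
g(y)=\sum_i(M_i'-M_i^*)
$$

is therefore negligible as well.

If the reports have diameter at most $3$, the second claim of Lemma C.2 and the strict penalty from $J_t$ force $r_i^*=r_i$ for every $i$. Then $g=0$, and we set every $g_i=0$. Otherwise, take the first pair $j,k$ with $\|r_j-r_k\|_1>3$. Use Lemma C.3 to write $g=g_j+g_k$, with $g_j$ flat at $r_j$ and $g_k$ flat at $r_k$. Set the other $g_i$ to zero. In both cases, define

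$$
M_{t,i}=M_i^*+g_i+\kappa J_{t,i}.
$$

These weights sum to one. They are nonnegative because $M_i^*\ge0$, $\kappa J_{t,i}\ge\kappa/(2N)$, and $g_i$ is negligible.

Suppose that expert $i$ believes $p$ and reports $r\ne p$. We compare each term with its value under honest reporting.

- The expectation of $M_i^*$ does not increase.
- The expectation of $\kappa J_{t,i}$ decreases by at least $\kappa\|r-p\|_2^2/(4NT)$.
- The function $g_i$ is always flat at the submitted report. Its expectation is zero under honest reporting. By (15), it is at most a negligible multiple of $\|r-p\|_2^2$ under the misreport.

The misreport is therefore strictly worse. This argument does not require $g_i$ to depend continuously on the reports.

Finally, $\|M_t-\widetilde M_t\|_1\le C/T$. The quadratic loss is Lipschitz, so Lemma C.1 gives

$$
\mathrm{Reg}_T\le\frac{\log N}\eta+B+C\le C\log^3(NT).\qquad∎
$$
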